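\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Self-normalization without regularization:\\
Exogenous directions and optimal scale-invariant martingale inequalities}
\author{Claude}
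\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the self-normalized statistic $R_T=S_T^\top V_T^\dagger S_T$ of a $d$-dimensional martingale, which governs the error of least squares on adaptively collected data. The statistic does not change when the covariates are rescaled, yet the classical bounds need a ridge term and pay for the scale. Chen, Qian, Rakhlin and Zhivotovskiy (2026) showed that the best scale-invariant bound is of order $\log T$ for $d=1$ and is trivial for $d\ge2$. For covariates whose conditional densities are bounded by $C$, they obtained a bound of order $\sqrt{dCT}$ up to logarithms. The true rate remained undetermined.

We show that the rate is $\min\{T,d\log(CT/d)\}$ for all $T\ge d\ge2$ and $C\ge2$. The upper bound is a case of a data-dependent inequality that holds for every adaptive design. A logarithmic bound survives if only the \emph{directions} of the covariates are smooth, while their lengths are chosen adaptively with no restriction. For designs on $N$ fixed vectors we obtain the rate $d\log(eN/d)+d\log\log T$, with no condition number, and a law of the iterated logarithm with the exact constant $2d$. We also prove a scale-invariant empirical Bernstein's inequality for noise with only two moments. Our method comes from the analysis of policy learning without overlap by Jin, Ren, Yang and Wang (2022).
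\end{abstract}

\section{Introduction}\label{sec:intro}

Self-normalized martingales supply the confidence ellipsoids of stochastic regression \citep{lai1982} and linear bandits \citep{abbasi2011}. In round $t$, a covariate $X_t\in\RR^d$ is chosen in light of the past, and a centered noise variable $\xi_t$ is then realized. The object of interest is
\[
R_T=S_T^\top V_T^\dagger S_T,\qquad S_T=\sum_{t=1}^T\xi_tX_t,\qquad V_T=\sum_{t=1}^TX_tX_t^\top,
\]
where $\dagger$ denotes the pseudoinverse. It equals the in-sample squared error of ordinary least squares, and it is invariant under invertible linear maps of the covariates.

The standard inequality \citep{pena2009,abbasi2011} lacks this invariance. It replaces $V_T$ by $\Gamma+V_T$ for a matrix $\Gamma$ fixed in advance, and it pays $\log\det(I+\Gamma^{-1}V_T)$. Choosing $\Gamma$ well requires knowing the scale of the future data in every direction. Such knowledge is unavailable when, for example, the covariates carry inverse propensity weights that have no upper bound.

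\citet{chen2026} recently asked which scale-invariant bounds are possible. For $d=1$ they found that the worst case of $\EE R_T$ is of order $\log T$. For $d\ge2$ it is of order $T$, so the design must be restricted. Two restrictions cover many applications.
\begin{enumerate}[(a)]
\item \textbf{Designs on a pool}: each covariate is a multiple of one of $N$ vectors that do not depend on the noise. Examples are linear bandits with finitely many arms, and contextual bandits with exogenous contexts.
\item \textbf{Smooth designs}: given the past, the covariate has density at most $C$ with respect to a reference measure, which may be unknown and need have no moments.
\end{enumerate}
For smooth designs, \citet{chen2026} gave a scale-invariant inequality in every dimension. Like the regret bound that accompanies it, it is of order $\sqrt{dCT}$ up to logarithmic factors. This leaves an exponential gap between $\log T$ and $\sqrt T$. It also leaves open whether the logarithmic rate is peculiar to one dimension. We settle both questions.

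\subsection{Choosing the regularizer in hindsight}

Our starting point is the work of \citet{jin2022} on offline policy learning. They need a deviation bound that is uniform over policies, for adaptive data with unbounded weights. They condition on the \emph{entire} sequence of contexts, future ones included. This preserves the martingale structure and leaves only polynomially many distinct policies. Each policy then receives its own self-normalized width. Most widths may be enormous, since only the width of the optimal policy enters their guarantee.

We apply this reasoning to regularizers in place of policies. Conditionally on a pool, we construct polynomially many coordinate systems and apply the standard inequality in each. One of them, identified in hindsight, has a small log-determinant whatever the scales are. A general design has no pool, but rejection sampling produces one. Table~\ref{tab:summary} compares the results with earlier bounds.

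\begin{table}[ht]
\centering\small
\begin{tabular}{lllc}
\toprule
 & Design & Order of the bound & Scale-invariant\\
\midrule
\citet{abbasi2011} & any & $\log\det(I+\Gamma^{-1}V_T)$ & no\\
\citet{chen2026} & $d=1$ & $\log T$ & yes\\
\citet{chen2026} & smooth covariates & $\sqrt{dCT}$, up to logarithms & yes\\
\midrule
\textbf{This work} & smooth covariates & $d\log(eCT/d)$ & yes\\
 & smooth directions, any lengths & $d\log(eCT)$ & yes\\
 & $N$ vectors & $d\log(eN/d)+d\log\log T$ & yes\\
 & $N$ directions, any lengths & $d\log(eNT)$ & yes\\
\bottomrule
\end{tabular}
\caption{Bounds at a constant confidence level. The first row concerns the regularized statistic.}
\label{tab:summary}
\end{table}

\subsection{Preview of contributions}

\begin{enumerate}[(i)]
\item For designs on a pool, Section~\ref{sec:pool} gives time-uniform bounds that involve neither the geometry of the pool nor the sizes of the weights. The one-dimensional rate of \citet{chen2026} is the case of a single direction.

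\item For an arbitrary design, let $\rho_t$ be the conditional likelihood ratio of the direction of $X_t$ against any reference measure. Section~\ref{sec:general} shows that, with probability at least $1-\delta$,
\[
R_T\lesssim d\log(eT)+\inf_{C\ge1}\big\{d\log C+\#\{t\le T:\rho_t>C\}\big\}+\log(1/\delta).
\]
No smoothness is assumed. For smooth covariates we determine the minimax rate up to a universal constant.

\item Section~\ref{sec:further} replaces sub-Gaussian noise by noise with finite conditional variance. It also shows that the $\sqrt{dCT}$ \emph{regret} of online regression on smooth designs cannot be improved when the reference measure is unknown. In that setting, concentration and regret have exponentially different rates.
\end{enumerate}

\section{Background}

\subsection{Data collecting process}

We write $X_t=w_tZ_t$, where $Z_t\in\RR^d$ and $w_t\in\RR$. In round $t$ the vector $Z_t$ is drawn first, then the weight $w_t$, then the noise $\xi_t$. The history $\cH_t$ records all earlier rounds, possibly with further observations, and takes values in a standard Borel space. We let $(\cF_t)$ be a filtration such that $(\cH_t,Z_t,w_t)$ is $\cF_{t-1}$-measurable and $\xi_t$ is $\cF_t$-measurable. By default, $\cF_{t-1}=\sigma(\cH_t,Z_t,w_t)$.

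\begin{assumption}\label{ass:noise}
For all $t$ and all $\lambda\in\RR$, $\EE[e^{\lambda\xi_t}\mid\cF_{t-1}]\le e^{\lambda^2/2}$.
\end{assumption}

This assumption is in force through Section~\ref{sec:general}. The factorization of $X_t$ is ours to choose. We may take $Z_t=X_t$, or let $Z_t$ be a unit vector and $w_t$ the length. The design is \emph{unweighted} if $w_t\in\{0,1\}$ for all $t$. It is \emph{on a pool of size $N$} if every $Z_t$ belongs to a fixed list $z_1,\dots,z_N$. We assume $N\ge d$, padding the list if necessary. A random pool is allowed if Assumption~\ref{ass:noise} holds conditionally on it.

\subsection{The self-normalized statistic}

Let $\cW_t=\{(\ip{\theta}{X_s})_{s\le t}:\theta\in\RR^d\}\subseteq\RR^t$, and write $\xi=(\xi_s)_{s\le t}$. Then $R_t$ is the squared length of the projection of $\xi$ onto $\cW_t$, so
\begin{equation}\label{eq:var}
R_t=\sup_{v\in\cW_t,\ \|v\|\le1}\ip{\xi}{v}^2=\sup_{v\in\cW_t}\sum_{s\le t}\big(2\xi_sv_s-v_s^2\big).
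\end{equation}
In particular $R_t\le\|\xi\|^2$, which gives the trivial bound $\EE R_T\le T$.

\subsection{Complexity of a design}

\begin{definition}[Likelihood ratios]\label{def:rho}
Fix probability measures $\mu_1,\dots,\mu_T$ on $\RR^d$. Let $P_t$ be the law of $Z_t$ given $\cH_t$. Let $f_t=dP_t/d\mu_t$, taken jointly measurable in the history and the point, and set to $+\infty$ on a $\mu_t$-null set that carries the singular part of $P_t$. We define
\[
\rho_t=f_t(Z_t),\qquad M(C)=\#\{t\le T:\rho_t>C\}.
\]
The design is \emph{$C$-smooth} if $M(C)=0$ almost surely.
\end{definition}

The condition of \citet{chen2026} is the case $w_t\equiv1$ and $\mu_t\equiv\mu$. If the covariates and reference measures undergo the same invertible linear map, the ratios $\rho_t$ do not change.

\subsection{Related work}

\noindent\textit{Self-normalized inequalities.}
The method of mixtures \citep{pena2004,pena2009,abbasi2011} gives the log-determinant bound, which we use as a black box. \citet{whitehouse2023} obtain iterated-logarithm bounds that pay $d$ times the logarithm of the condition number of $V_T$. For $N$ arms, arm-by-arm bounds \citep{kaufmann2021} pay $N\log\log T$. Bounds with a $d\log\log T$ term appear in \citet{lattimore2017} for restricted sampling schemes, and in \citet{tirinzoni2020} for ridge estimators with bounded features. The closest work to ours is \citet{chen2026}, which we discussed above.

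\smallskip
\noindent\textit{Smoothed online learning.}
The coupling of a smooth process with an independent sample is due to \citet{haghtalab2021} and \citet{block2022}. \citet{block2023} extend it to $f$-divergences. \citet{block2024} use it to analyze least squares over bounded function classes. We use a truncated form of the same coupling. The cost of an unknown reference measure in prediction was studied by \citet{wu2023} and \citet{block2024}, and our regret lower bound follows the pattern of such results.

\smallskip
\noindent\textit{Other borrowed ideas.}
Bases of maximal volume are the barycentric spanners of \citet{awerbuch2008}. Guessing a few time indices, so that a description found in hindsight becomes predictable, is familiar from \citet{bendavid2009}. Mutual information was used to measure adaptivity by \citet{russo2016}. The symmetrization in Section~\ref{sec:bernstein} is that of \citet{jin2022}.

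\section{Regularization in hindsight}

\subsection{What makes scale invariance difficult?}

A binary search reproduces the linear lower bound of \citet{chen2026}. Given signs $\epsilon_1,\epsilon_2,\dots$, put
\begin{equation}\label{eq:tree}
u_j=\sum_{i\le j}\epsilon_i4^{-i},\qquad x_j=4^j(-u_{j-1},1)\in\RR^2.
\end{equation}
The vector $x_j$ depends only on the earlier signs. For $\theta=(1,u_J)$ and $j\le J$, we have $|\ip{\theta}{x_j}-\epsilon_j|\le1/3$. Hence
\begin{equation}\label{eq:gain}
\sum_{j\le J}\big(2\epsilon_j\ip{\theta}{x_j}-\ip{\theta}{x_j}^2\big)\ge8J/9 .
\end{equation}
With $X_j=x_j$ and Rademacher noise $\xi_j=\epsilon_j$, this gives $R_T\ge8T/9$.

Two things happen in this example. The lengths grow exponentially, and so does the number of directions that could be played. The log-determinant cannot tell these apart: with $\Gamma=1$ it is linear in $T$ even for $X_t=2^t$ in one dimension, where $\EE R_T\le1$. We will show that the lengths can contribute at most a term of order $d\log T$.

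\subsection{One inequality for each chart}

A \emph{chart} is a predictable process $(U_t)_{t\ge1}$ with values in a Euclidean space. We think of $U_t$ as a set of coordinates for $X_t$.

\begin{prop}\label{prop:chart}
Let $\{U^\alpha\}$ be a countable family of charts, with weights $p_\alpha>0$ that sum to at most one. Fix $\eta>0$ and $\delta\in(0,1)$, and put
\[
V_t^\alpha=\sum_{s\le t}U_s^\alpha(U_s^\alpha)^\top,\qquad
\beta_t(\alpha)=\log\det(I+V_t^\alpha/\eta)+2\log\frac1{p_\alpha\delta}.
\]
With probability at least $1-\delta$, for all $\alpha$, all $t$ and all vectors $\gamma$,
\[
\Big(\sum_{s\le t}\xi_s\ip{\gamma}{U_s^\alpha}\Big)^2\le\beta_t(\alpha)\big(\eta\|\gamma\|^2+\gamma^\top V_t^\alpha\gamma\big).
\]
\end{prop}

\begin{proof}
Apply the log-determinant bound (Lemma~\ref{lem:logdet}) to $U^\alpha$ at level $p_\alpha\delta$. Take a union bound over $\alpha$, and use the Cauchy--Schwarz inequality.
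\end{proof}

As in \citet{jin2022}, we make no attempt to control all the widths $\beta_t(\alpha)$. It is enough that, on every sample path, \emph{one} chart describes $\cW_t$ and has a small width.

\subsection{Construction of the charts}

Fix a pool $z_1,\dots,z_N$. Let $\cB$ consist of the nonempty sets $B\subseteq[N]$ for which $(z_i)_{i\in B}$ is linearly independent. Then
\begin{equation}\label{eq:count}
|\cB|\le\sum_{r\le d}\binom Nr\le(eN/d)^d.
\end{equation}
This count takes the place of Natarajan's lemma in \citet{jin2022}. For $B\in\cB$, let $a^B(x)\in\RR^B$ be the coordinates, in the basis $(z_i)_{i\in B}$, of the orthogonal projection of $x$ onto its span. We use two families:
\begin{align*}
\text{(dyadic charts)}\qquad&U^{B,k}_{s,i}=2^{-k_i/2}\,a^B_i(X_s),&&k\in\{0,1,\dots\}^B,\\
\text{(delayed charts)}\qquad&U^{B,\tau}_{s,i}=\ind\{s\ge\tau_i\}\,\frac{a_i^B(X_s)}{a_i^B(X_{\tau_i})},&&\tau\in\{1,2,\dots\}^B.
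\end{align*}
A ratio with a zero denominator is read as zero. Both families are predictable.

A dyadic chart guesses how often each basis vector will be played. With arbitrary weights, no short list of guesses can cover the possible scales. A delayed chart therefore guesses a \emph{time} for each coordinate. It ignores the coordinate until that time, and then reads the scale from the data. The next two lemmas are deterministic, and are proved in Appendix~\ref{app:charts}.

\begin{lemma}\label{lem:dyadic}
Suppose the design is unweighted and $V_t\ne0$. There is a dyadic chart $U=U^{B,k}$ with $\sum_ik_i\le d\log_2(2+t/d)$ such that
\[
\cW_t=\{(\ip{\gamma}{U_s})_{s\le t}:\gamma\in\RR^B\},\qquad V_t^{B,k}\succeq I,\qquad\det V_t^{B,k}\le(2eN/d)^d.
\]
\end{lemma}

\begin{lemma}\label{lem:delayed}
Let the weights be arbitrary, let $r=\operatorname{rank}V_t\ge1$, and let $\varepsilon\in(0,1]$. There is a delayed chart $U=U^{B,\tau}$, with $|B|=r$ and $\tau\in[t]^B$, such that:
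\begin{enumerate}[(a)]
\item $|U_{s,i}|\le1/\varepsilon$ for all $s\le t$ and $i\in B$;
\item for every $v\in\cW_t$ there is $\gamma$ with $\|\gamma\|\le\|v\|$ and $\sum_{s\le t}(v_s-\ip{\gamma}{U_s})^2\le tr\varepsilon^2\|v\|^2$.
\end{enumerate}
\end{lemma}

\section{Concentration for designs on a pool}\label{sec:pool}

\subsection{Upper bounds}

We begin with unweighted designs. The two theorems of this subsection are proved in Appendix~\ref{app:pool}.

\begin{theorem}\label{thm:unweighted}
Consider an unweighted design on a pool of size $N$. Fix $\eta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\ge1$,
\[
R_t\le(1+\eta)\Big\{3d\log\frac{45N}{\eta d}+2(d+\eta)\log\log_2\Big(2+\frac td\Big)+2\log\frac1\delta\Big\}.
\]
Consequently, $\limsup_{t\to\infty}R_t/\log\log t\le2d$ almost surely.
\end{theorem}

The pool may be arbitrarily ill-conditioned, and its vectors may be played with arbitrarily unequal frequencies. The next theorem also removes every restriction on the weights.

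\begin{theorem}\label{thm:weighted}
Consider a design on a pool of size $N$, with arbitrary weights. Fix $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\ge1$,
\[
R_t\le12d\log(eN/d)+60d\log(t+1)+36\log(2/\delta).
\]
\end{theorem}

As an illustration, take a contextual bandit with $K$ actions and features $\phi_t=\phi(\zeta_t,A_t)\in\RR^d$, where $\zeta_t$ is the context and $A_t$ the action. Let the rewards be $y_t=\ip{\theta^*}{\phi_t}+\xi_t$. Suppose that Assumption~\ref{ass:noise} holds conditionally on all the contexts.

\begin{corollary}
Let $T\ge d$, and let $\hat\theta$ minimize $\sum_{t\le T}w_t(y_t-\ip{\theta}{\phi_t})^2$ for any predictable weights $w_t\ge0$. Put $G=\sum_tw_t\phi_t\phi_t^\top$ and $V=\sum_tw_t^2\phi_t\phi_t^\top$. With probability at least $1-\delta$,
\[
(\hat\theta-\theta^*)^\top GV^\dagger G(\hat\theta-\theta^*)\le12d\log(eKT/d)+60d\log(T+1)+36\log(2/\delta).
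\]
\end{corollary}

\begin{proof}
Take $X_t=w_t\phi_t$. The normal equations give $G(\hat\theta-\theta^*)=S_T$. Condition on the contexts, and apply Theorem~\ref{thm:weighted} to the pool of the $KT$ vectors $\phi(\zeta_t,a)$.
\end{proof}

Thus inverse-propensity-weighted least squares has a finite-sample sandwich confidence set with no overlap condition and no bound on $\phi$ or $\theta^*$.

\subsection{The bounds are optimal}

Throughout, $\asymp$ means equality up to universal constants.

\begin{theorem}\label{thm:poollower}
Let $N\ge d\ge2$.
\begin{enumerate}[(a)]
\item For $T\ge d$, some unweighted design on a pool of size $N$ has $R_T\ge\frac17\min\{T,d\log(eN/d)\}$ surely.
\item Some unweighted design on a pool of size $d$ has $\limsup_tR_t/\log\log t=2d$ almost surely.
\item For $T\ge10d^2$, the supremum over all designs on pools of size $N$ satisfies $\sup\EE R_T\asymp\min\{T,d\log(NT)\}$.
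\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{Concentration for arbitrary adaptive designs}\label{sec:general}

\subsection{A data-dependent upper bound}

We now drop the pool. Let $T\ge d$, and put
\[
\Lambda=\log(eT/d)\ \text{ for unweighted designs},\qquad\Lambda=\log(eT)\ \text{ in general}.
\]
The following is our main theorem. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
There is a universal constant $c$ with the following property. For every design, all reference measures $\mu_1,\dots,\mu_T$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\max_{t\le T}R_t\le c\Big[d\Lambda+\inf_{C\ge1}\big\{d\log C+M(C)\big\}+\log\frac1\delta\Big].
\]
In particular, for a $C$-smooth design the bound is at most $c\,[d\Lambda+d\log C+\log(1/\delta)]$.
\end{theorem}

The reference measures do not appear in $R_t$, and the last bound can be used without knowing them. The threshold in the infimum may be chosen after seeing the data. So the likelihood ratios need not be uniformly bounded, and much weaker conditions suffice.

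\begin{corollary}\label{cor:info}
There is a universal constant $c'$ such that the following hold.
\begin{enumerate}[(a)]
\item If $\EE\rho_t^a\le C$ for all $t\le T$, where $a\in(0,1]$ and $C\ge1$, then $\EE R_T\le c'[d\Lambda+(d/a)\log(CT/d)]$.
\item Let $\cI=\sum_{t\le T}I(Z_t;\cH_t)$, where $I$ denotes mutual information. Then $\EE R_T\le c'[d\Lambda+\sqrt{d\cI}\,]$.
\end{enumerate}
\end{corollary}

\begin{proof}
Integrating the tail in Theorem~\ref{thm:main} gives $\EE R_T\le c[d\Lambda+d\log C_0+\EE M(C_0)+1]$ for each fixed $C_0\ge1$. For (a), take $C_0=(CT/d)^{1/a}$. Markov's inequality gives $\EE M(C_0)\le d$.

For (b), assume $\cI<\infty$ and let $\mu_t$ be the marginal law of $Z_t$. Then $\EE\log\rho_t=I(Z_t;\cH_t)$ and $\EE[1/\rho_t]\le1$. The function $h(x)=\log x+1/x-1$ is nonnegative, and $\EE h(\rho_t)\le I(Z_t;\cH_t)$. For $u>0$ we have $h(x)>u$ whenever $x>e^{1+u}$. Hence $\EE M(e^{1+u})\le\cI/u$. Optimizing over $u$ proves the claim.
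\end{proof}

\subsection{Minimax optimality}

Let $\mathcal P(C,m)$ be the class of unweighted designs that satisfy $M(C)\le m$ almost surely, for some reference measures. The smooth designs form the class $\mathcal P(C,0)$.

\begin{theorem}\label{thm:minimax}
For all $T\ge d\ge2$, $C\ge2$ and integers $0\le m\le T$,
\[
\sup_{\mathcal P(C,m)}\EE R_T\asymp\min\big\{T,\ d\log(CT/d)+m\big\}.
\]
The lower bound holds with Rademacher noise, $w_t\equiv1$ and a single reference measure. Moreover, for every $J>0$, some design has $\cI\le J$ and $R_T\ge\frac14\min\{T,\sqrt{dJ}\}$ surely.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The case $m=0$ determines the rate under the hypothesis of \citet{chen2026}.

\section{Heavy-tailed noise and online regression}\label{sec:further}

\subsection{A scale-invariant empirical Bernstein's inequality}\label{sec:bernstein}

Since the weights are unrestricted, they can absorb the magnitude of the noise. Take $\cF_{t-1}=\sigma(\cH_t,Z_t,w_t)$. In place of Assumption~\ref{ass:noise}, suppose only that
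\begin{equation}\label{eq:two}
\EE[\xi_t\mid\cF_{t-1}]=0,\qquad\sigma_t^2:=\EE[\xi_t^2\mid\cF_{t-1}]<\infty.
\end{equation}
Following \citet{jin2022}, we normalize by both a sample and a population variance:
\[
\widehat R_T=S_T^\top\widehat V_T^\dagger S_T,\qquad\widehat V_T=\sum_{t\le T}(\xi_t^2+\sigma_t^2)X_tX_t^\top.
\]

\begin{theorem}\label{thm:bernstein}
Assume \eqref{eq:two}. Let $\beta$ be the bound of Theorem~\ref{thm:main} with $\Lambda=\log(eT)$ or, for a design on a pool, the bound of Theorem~\ref{thm:weighted} at $t=T$. Then $\widehat R_T\le8+8\beta$ with probability at least $1-2\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:bernstein}. The inequality has no range term, no regularizer and no logarithm of the variance.

\subsection{Doubly-uniform regret}

In online regression a forecaster sees $X_t$, predicts $\hat y_t$, and then observes $y_t\in[-1,1]$. Its regret is
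\[
\mathrm{Reg}_T=\sum_{t\le T}(\hat y_t-y_t)^2-\inf_{\theta\in\RR^d}\sum_{t\le T}(\ip{\theta}{X_t}-y_t)^2.
\]
\citet{gaillard2019} asked for bounds that are uniform in both $\theta$ and the covariates. Logarithmic bounds of this kind are known if the covariates are given in advance \citep{bartlett2015,gaillard2019}, and if $d=1$ \citep{chen2026}. Part (a) below covers both situations.

\begin{theorem}\label{thm:regret}
\begin{enumerate}[(a)]
\item Given $T$ and nonzero vectors $z_1,\dots,z_N$ with $N\ge d$, there is a forecaster such that
\[
\mathrm{Reg}_T\le8d\log(eNT/d)+d\log(1+T^6)+4
\]
for every sequence in which each $X_t$ is a multiple of some $z_i$.
\item Let $T\ge d\ge2$ and $C\ge2$. For every forecaster there are a measure $\mu$ and an environment, with covariates that are $C$-smooth with respect to $\mu$, such that $\EE\,\mathrm{Reg}_T\ge\frac1{12}\min\{T,\sqrt{dCT}\}$.
\end{enumerate}
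\end{theorem}

The proof is in Appendix~\ref{app:regret}. Martingale inequalities are often derived from regret bounds \citep{rakhlin2017}. Part (b) shows that no regret bound for a forecaster ignorant of $\mu$ can match Theorem~\ref{thm:main}.

\section*{Discussion}

Scale-invariant concentration at a logarithmic rate holds in every dimension. The only obstruction is the information that the directions of the covariates carry about the past. Two questions remain.

\paragraph{Short horizons.} With arbitrary weights our upper bounds contain $d\log T$, while the lower bound contains $d\log(T/d)$. These agree up to constants for $T\ge d^2$. We have not closed the gap when $T$ is nearly linear in $d$. Theorem~\ref{thm:minimax} has no such gap.

\paragraph{Efficient forecasters.} The charts appear only in the proofs of the concentration bounds, so those bounds add no computation. The forecaster of Theorem~\ref{thm:regret}(a), however, enumerates up to $(eNT/d)^d$ charts. We do not know whether its guarantee is attainable in polynomial time.

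\appendix

\section{Proof of the upper bounds}

\subsection{Proof of Lemmas~\ref{lem:dyadic} and~\ref{lem:delayed}}\label{app:charts}

Both proofs use a basis of maximal volume, whose properties are listed in Lemma~\ref{lem:volume}.

\begin{proof}[Proof of Lemma~\ref{lem:dyadic}]
Assign to each round an index $i$ with $Z_s=z_i$. Let $n_i$ count the rounds $s\le t$ with index $i$ and $w_s=1$. Apply Lemma~\ref{lem:volume} to the vectors $\sqrt{n_i}z_i$ with $n_i\ge1$. This gives a set $B\in\cB$ of size $r=\operatorname{rank}V_t$. Let $c(x)$ denote coordinates in the basis $(\sqrt{n_i}z_i)_{i\in B}$. The matrix
\[
G=\sum_{s\le t}c(X_s)c(X_s)^\top=\sum_{i:n_i\ge1}c(\sqrt{n_i}z_i)\,c(\sqrt{n_i}z_i)^\top
\]
satisfies $G\succeq I$ and $\det G\le\binom Nr$.

Take $k_i=\lfloor\log_2n_i\rfloor$ for $i\in B$. Then $U_s=Dc(X_s)$ for $s\le t$, where $D$ is diagonal with $D_{ii}^2=n_i2^{-k_i}\in[1,2)$. The map $X_s\mapsto U_s$ is a linear isomorphism on the span of $X_1,\dots,X_t$, which gives the description of $\cW_t$. Next, $V_t^{B,k}=DGD\succeq I$, and its determinant is at most $2^r\binom Nr\le(2eN/d)^d$. Finally, by concavity of the logarithm and monotonicity of $r\mapsto r\log_2(1+t/r)$,
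\[
\sum_{i\in B}k_i\le r\log_2(t/r)\le d\log_2(1+t/d).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:delayed}]
Apply Lemma~\ref{lem:volume} to $X_1,\dots,X_t$. The resulting basis has the form $X_{s_i}=w_{s_i}z_i$, $i\in B$, for some $B\in\cB$ and distinct times $s_i\le t$. The coordinates of $X_s$ in this basis are $c_{s,i}=a_i^B(X_s)/w_{s_i}$. They satisfy $|c_{s,i}|\le1$ and $c_{s_i,i}=1$.

Let $\tau_i$ be the first $s$ with $|c_{s,i}|\ge\varepsilon$, so that $\tau_i\le s_i\le t$. The factor $w_{s_i}$ may not be known until after time $\tau_i$, but it cancels in the chart:
\[
U_{s,i}=\ind\{s\ge\tau_i\}\,c_{s,i}/c_{\tau_i,i}.
\]
This proves (a).

For $v\in\cW_t$, linearity gives $v_s=\sum_ic_{s,i}v_{s_i}$. Put $\gamma_i=c_{\tau_i,i}v_{s_i}$. Then $\|\gamma\|^2\le\sum_iv_{s_i}^2\le\|v\|^2$. For each $s\le t$,
\[
|v_s-\ip{\gamma}{U_s}|=\Big|\sum_{i:\,s<\tau_i}c_{s,i}v_{s_i}\Big|\le\varepsilon\sqrt r\,\|v\|.
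\]
Squaring and summing over $s$ proves (b).
\end{proof}

\subsection{Proof of Theorems~\ref{thm:unweighted} and~\ref{thm:weighted}}\label{app:pool}

If $V_t=0$ then $R_t=0$, so we consider only times with $V_t\ne0$.

\begin{proof}[Proof of Theorem~\ref{thm:unweighted}]
Index the dyadic charts by triples $\alpha=(j,B,k)$, where $j\ge0$ is an integer and $\sum_ik_i\le d2^j$. For given $j$ and $B$, there are at most $\binom{d2^j+d}{d}\le(e(2^j+1))^d$ choices of $k$. Set
\[
p_\alpha=\frac\eta2\,2^{-j\eta}\,(eN/d)^{-d}\,\big(e(2^j+1)\big)^{-d}.
\]
These weights sum to at most one, by \eqref{eq:count} and the inequality $1-2^{-\eta}\ge\eta/2$. We work on the event of Proposition~\ref{prop:chart}.

Fix $t$, put $\ell=\log_2(2+t/d)$, and choose $j$ with $\ell\le2^j<2\ell$. Take $(B,k)$ from Lemma~\ref{lem:dyadic}. Since $V_t^\alpha\succeq I$, we have $\eta\|\gamma\|^2\le\eta\gamma^\top V_t^\alpha\gamma$. Hence \eqref{eq:var} gives $R_t\le(1+\eta)\beta_t(\alpha)$. For the same reason,
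\[
\det(I+V_t^\alpha/\eta)\le(2/\eta)^d\det V_t^\alpha\le\big(4eN/(\eta d)\big)^d.
\]
Using $2^j+1\le3\ell$, we obtain
\begin{align*}
\beta_t(\alpha)&\le d\log\frac{4eN}{\eta d}+2d\log\frac{eN}d+2d\log(3e\ell)+2\log\frac2\eta+2\eta\log(2\ell)+2\log\frac1\delta\\
&\le3d\log\frac N{\eta d}+d\log(576e^5)+2(d+\eta)\log\ell+2\log\frac1\delta.
\end{align*}
The first claim follows because $576e^5\le45^3$. For the second, divide by $\log\log t$, let $t\to\infty$, and then let $\delta$ and $\eta$ tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Give the delayed chart $\alpha=(B,\tau)$ the weight $p_\alpha=(eN/d)^{-d}\prod_{i\in B}\{\tau_i(\tau_i+1)\}^{-1}$. These weights sum to at most one. Apply Proposition~\ref{prop:chart} with $\eta=1$, and Lemma~\ref{lem:noise} with $b_s\equiv1$, each at level $\delta/2$. We work on the intersection of the two events.

Fix $t$, and note that $r=\operatorname{rank}V_t\le\min\{d,t\}$. Take the chart of Lemma~\ref{lem:delayed} with $\varepsilon=1/t$. The diagonal entries of $V_t^\alpha$ are at most $t^3$. By Hadamard's inequality, $\log\det(I+V_t^\alpha)\le3d\log(t+1)$. Therefore its width is at most
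\[
\beta:=2d\log(eN/d)+7d\log(t+1)+2\log(2/\delta).
\]

Let $v\in\cW_t$ with $\|v\|\le1$. Take $\gamma$ from Lemma~\ref{lem:delayed}(b), and put $u_s=\ip{\gamma}{U_s}$. Then $\|\gamma\|\le1$, $\|u-v\|^2\le r/t\le1$ and $\|u\|\le2$. Since $\|\xi\|^2\le2t+4\log(2/\delta)$,
\[
|\ip{\xi}{v}|\le|\ip{\xi}{u}|+\|\xi\|\sqrt{r/t}\le\sqrt{5\beta}+\sqrt{2d+4\log(2/\delta)}.
\]
By \eqref{eq:var} and the Cauchy--Schwarz inequality, $R_t\le6\{\beta+2d+4\log(2/\delta)\}$. The claim follows since $12d\le18d\log(t+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first fix $C\ge1$ and bound $\max_tR_t$ in terms of $M(C)$. Such a bound depends only on the law of the process, so we may prove it for a copy. Let $n=\lceil CT/d\rceil$.

\smallskip
\noindent\textit{Step I: Producing a pool.}
Draw an array $(z_{t,k})_{t\le T,\,k\ge1}$ of independent vectors with $z_{t,k}\sim\mu_t$. Given $\cH_t$, let $q_t=P_t(f_t\le C)$, and generate round $t$ as follows, using fresh randomness at each step.
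\begin{itemize}
\item With probability $1-q_t$, draw $Z_t$ from $P_t(\cdot\mid f_t>C)$.
\item Otherwise scan $z_{t,1},z_{t,2},\dots$, accepting a vector $z$ with probability $f_t(z)\ind\{f_t(z)\le C\}/C$. Let $Z_t$ be the first accepted vector.
\item Draw $w_t$, then $\xi_t$, then the rest of $\cH_{t+1}$, from their original conditional laws.
\end{itemize}
Row $t$ of the array is independent of all earlier rounds. Each trial therefore succeeds with probability $q_t/C$, and the accepted vector has law $P_t(\cdot\mid f_t\le C)$. So $Z_t\sim P_t$ given $\cH_t$, and the copy has the original law.

Call round $t$ \emph{good} if a scan takes place and ends within $n$ trials. Call it \emph{missed} if a scan takes place and lasts longer. The remaining rounds are exactly those with $\rho_t>C$. Given all earlier rounds, round $t$ is missed with probability
\[
q_t(1-q_t/C)^n\le q_te^{-q_tn/C}\le C/n\le d/T.
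\]
The number $M_0$ of missed rounds thus satisfies $\EE2^{M_0}\le(1+d/T)^T\le e^d$. By Markov's inequality, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:missed}
M_0\le2d+2\log(3/\delta).
\end{equation}

\noindent\textit{Step II: Conditioning on the pool.}
Let $\cF_{t-1}$ now be generated by the entire array and by everything drawn before $\xi_t$. The noise $\xi_t$ is drawn with fresh randomness from its original law given $(\cH_t,Z_t,w_t)$. Hence Assumption~\ref{ass:noise} holds for this filtration. Whether round $t$ is good is $\cF_{t-1}$-measurable.

Given the array, the covariates $X_t\ind\{t\text{ is good}\}$ form a design on the pool $(z_{t,k})_{t\le T,\,k\le n}$. This design is unweighted if the original one is. The pool has size $N=Tn$, where $d\le N\le2CT^2/d$. Thus
\[
\log(N/d)\le\log2+\log C+2\log(T/d).
\]
Let $R_t^{\rm good}$ be the statistic of this design. Apply Theorem~\ref{thm:unweighted} with $\eta=1$ in the unweighted case, and Theorem~\ref{thm:weighted} otherwise. For a universal $c_1$, with probability at least $1-\delta/3$,
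\begin{equation}\label{eq:good}
\max_{t\le T}R_t^{\rm good}\le c_1\big[d\Lambda+d\log C+\log(1/\delta)\big].
\end{equation}

\noindent\textit{Step III: The other rounds.}
In the last expression of \eqref{eq:var}, bound $2\xi_sv_s-v_s^2$ by $\xi_s^2$ for each round that is not good. By Lemma~\ref{lem:noise}, with probability at least $1-\delta/3$, for all $t\le T$,
\[
R_t\le R_t^{\rm good}+\sum_{s\le T\text{ not good}}\xi_s^2\le R_t^{\rm good}+2\{M(C)+M_0\}+4\log(3/\delta).
\]
Combine this with \eqref{eq:missed} and \eqref{eq:good}. For a universal $c_2$, with probability at least $1-\delta$,
\begin{equation}\label{eq:fixedC}
\max_{t\le T}R_t\le c_2\big[d\Lambda+d\log C+M(C)+\log(1/\delta)\big].
\end{equation}

\noindent\textit{Step IV: All thresholds at once.}
Inequality \eqref{eq:fixedC} holds for the original process. Apply it with $C=e^j$ at level $\delta2^{-j-1}$ for each integer $j\ge0$, and take a union bound. Given any $C\ge1$, choose $j=\lceil\log C\rceil$. Then $M(e^j)\le M(C)$ and $dj+(j+1)\log2\le2d\log C+3d$. Since $\Lambda\ge1$, the theorem follows.\qed

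\subsection{Proof of Theorem~\ref{thm:bernstein}}\label{app:bernstein}

\noindent\textit{Step I: A symmetrized design.}
Take i.i.d.\ uniform variables that are independent of the data. Let $\xi_t'$ be the conditional quantile function of $\xi_t$ given $\cF_{t-1}$, evaluated at the $t$-th of them. Given all the data, the $\xi_t'$ are independent, with mean zero and variances $\sigma_t^2$. Let $\epsilon_t$ be the sign of $\xi_t-\xi_t'$, with ties broken by an independent fair coin.

Add $(\xi_s',\epsilon_s)_{s<t}$ to $\cH_t$. This changes neither $P_t$ nor $\rho_t$. Given the enlarged history and $(Z_t,w_t)$, the variables $\xi_t$ and $\xi_t'$ are i.i.d. So $\epsilon_t$ remains a fair sign if we also condition on $|\xi_t-\xi_t'|$. The design with vectors $Z_t$, weights $w_t|\xi_t-\xi_t'|$ and noise $\epsilon_t$ therefore satisfies Assumption~\ref{ass:noise}. Its statistic $\widetilde R_T$ obeys $\PP(\widetilde R_T>\beta)\le\delta$.

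\smallskip
\noindent\textit{Step II: Comparison at the maximizer.}
Put $v_t=\ip{\widehat V_T^\dagger S_T}{X_t}$, which is a function of the data. Then
\[
\widehat R_T=\sum_t\xi_tv_t=\sum_t(\xi_t^2+\sigma_t^2)v_t^2 .
\]
Condition on the data, and suppose $\widehat R_T>0$. By the inequalities of Chebyshev and Markov, each of the events
\[
\Big|\sum_t\xi_t'v_t\Big|\le2\widehat R_T^{1/2},\qquad\sum_t(\xi_t-\xi_t')^2v_t^2\le4\widehat R_T
\]
has probability at least $3/4$. When both occur, \eqref{eq:var} for the symmetrized design gives
\[
\widehat R_T-2\widehat R_T^{1/2}\le\sum_t(\xi_t-\xi_t')v_t\le2\widetilde R_T^{1/2}\widehat R_T^{1/2}.
\]
This implies $\widehat R_T\le8+8\widetilde R_T$. Since $\beta$ is a function of the data,
\[
\tfrac12\,\PP(\widehat R_T>8+8\beta)\le\PP(\widetilde R_T>\beta)\le\delta,
\]
which is the claim.\qed

\section{Proof of the lower bounds and the regret bounds}

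\subsection{Proof of Theorems~\ref{thm:poollower} and~\ref{thm:minimax}}\label{app:lower}

Let $b=\lfloor d/2\rfloor$, so that $d/3\le b\le d/2$. In each of $b$ orthogonal planes we run the search \eqref{eq:tree} for at most $k$ steps, where $1\le k\le T/b$. A step plays the current vector of one plane, and the Rademacher noise of that round becomes that plane's next sign. At most $b(2^k-1)$ nonzero vectors can ever be played. By \eqref{eq:var} and \eqref{eq:gain}, $R_T$ is at least $8/9$ times the total number of steps. We use two schedules.
\begin{itemize}
\item The \emph{fast schedule} takes all $bk$ steps in a fixed order and then plays zero. It gives $R_T\ge8bk/9$.
\item The \emph{slow schedule} selects, independently in each round, each plane with probability $k/T$, and no plane otherwise. It takes a step if the selected plane is unfinished, and plays zero in all other cases. The number of steps in a plane is $\min\{H,k\}$ with $H\sim\mathrm{Bin}(T,k/T)$. Its mean is $k-\frac12\EE|H-k|\ge k-\frac12\sqrt k\ge k/2$. Hence $\EE R_T\ge4bk/9$.
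\end{itemize}
Below we use $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound follows by integrating the tail in Theorem~\ref{thm:main}, together with $\EE R_T\le T$.

For the lower bound, use the slow schedule with $k=\lfloor\min\{T/b,\log_4(CT/b)\}\rfloor\ge1$. Let $\mu$ put mass $1/2$ at zero and spread the rest uniformly over the nonzero vectors that can be played. The likelihood ratio at zero is at most $2\le C$. At any other vector it is at most
\[
(k/T)\cdot2b2^k\le b4^k/T\le C.
\]
So the design is $C$-smooth, and $\EE R_T\ge4bk/9\ge\frac1{20}\min\{T,d\log(CT/d)\}$.

Next, run a single search for $m$ rounds and then play zero, with $\mu$ the point mass at zero. This design lies in $\mathcal P(C,m)$ and has $R_T\ge8m/9$. The larger of the two lower bounds has the required order.

For the last claim, use the fast schedule with $k=\min\{\lfloor T/b\rfloor,\lceil\sqrt{J/b}\,\rceil\}$. The $j$-th vector of a search takes at most $2^{j-1}$ values. Hence $\cI\le b\binom k2\log2\le b(k-1)^2\le J$, while $R_T\ge8bk/9\ge\frac14\min\{T,\sqrt{dJ}\}$.
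\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poollower}]
(a) Use the fast schedule with $k=\lfloor\min\{T/b,\log_2(N/b)\}\rfloor\ge1$, and take $w_t=0$ in the idle rounds. At most $N$ vectors are needed. Since $\log_2(N/b)\ge\log(eN/d)$, we get $R_T\ge\frac4{27}\min\{T,d\log(eN/d)\}$.

(b) Let the pool be the standard basis. Attach an independent standard Gaussian sequence to each vector $e_i$, to be used as the noise at its successive plays, and let $g_i(n)$ be the partial sums. If each $e_i$ has been played $n_i\ge1$ times, then $R_t=\sum_ig_i(n_i)^2/n_i$.

The theorem of \citet{darling1956} implies that $\max_{n\le L}g_i(n)^2/(n\log\log L)\to2$ in probability as $L\to\infty$. Omitting finitely many values of $n$ does not change this limit. We can therefore choose $3=L_0<L_1<\cdots$ such that, with probability at least $1-2^{-j}$, every $i$ has some $n\in(L_{j-1},L_j]$ with
\[
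g_i(n)^2/n\ge(2-1/j)\log\log L_j.
\]
In stage $j$, play each $e_i$ in turn until its count reaches such an $n$, or reaches $L_j$. The stage ends at a time $t\le dL_j$. By the Borel--Cantelli lemma, almost surely $R_t\ge d(2-1/j)\log\log L_j$ at the end of all but finitely many stages. So the upper limit is at least $2d$, and Theorem~\ref{thm:unweighted} gives equality.

(c) The upper bound follows from Theorem~\ref{thm:weighted} and $\EE R_T\le T$. For the lower bound we use a result of \citet[Section 3.1]{chen2026}: there is a universal $c_0>0$ such that, for $n\ge10$, some one-dimensional design with Rademacher noise has $\EE R_n\ge c_0\log n$. Run it on each coordinate axis for $n=\lfloor T/d\rfloor$ rounds. Since $n\ge\max\{10,\sqrt T\}$, this gives $\EE R_T\ge\frac12c_0d\log T$. Combine this with (a), noting that $\log(NT)\le\log(eN/d)+2\log T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

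(a) For each delayed chart with $\tau\in[T]^B$, run the forecaster of Lemma~\ref{lem:online}(a) on the features $U_t^{B,\tau}$, with $\lambda=1/T$. Clip its predictions to $[-1,1]$, which cannot increase its loss. Aggregate these at most $(eNT/d)^d$ forecasters by Lemma~\ref{lem:online}(b), at a cost of $8d\log(eNT/d)$.

If $V_T=0$, comparing with $\gamma=0$ in any chart proves the claim. Otherwise, let $v$ be the projection of $y$ onto $\cW_T$, so that $\|v\|$ and $\|y-v\|$ are at most $\sqrt T$. Apply Lemma~\ref{lem:delayed} with $\varepsilon=T^{-2}$, and put $u_s=\ip{\gamma}{U_s}$. Then $\|u-v\|^2\le r/T^2\le1/T$, and so $\|y-u\|^2\le\|y-v\|^2+3$. Also $\lambda\|\gamma\|^2\le1$. The diagonal entries of $V_T^{B,\tau}/\lambda$ are at most $T^6$, so the log-determinant is at most $d\log(1+T^6)$. Adding these terms proves (a).

(b) Use the slow schedule with $k=\lfloor\min\{T/b,\sqrt{CT/(2b)}\}\rfloor\ge1$. Let $y_t$ be the sign revealed by the step, and $y_t=0$ in idle rounds. Then $y_t$ has mean zero given everything the forecaster has seen. So its expected loss is at least $\EE\sum_ty_t^2$, and \eqref{eq:gain} gives
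\[
\EE\,\mathrm{Reg}_T\ge4bk/9\ge\tfrac1{12}\min\{T,\sqrt{dCT}\}.
\]
We may draw all $bk$ signs before the first round. For some value of these signs, the same bound holds conditionally. Fix that value. Now only $bk$ nonzero vectors can be played. Let $\mu$ put mass $1/2$ at zero and spread the rest uniformly over them. The likelihood ratios are at most $\max\{2,2bk^2/T\}\le C$, as required.\qed

\section{Auxiliary lemmas}

The first lemma is Theorem 1 of \citet{abbasi2011}.

\begin{lemma}[Log-determinant bound]\label{lem:logdet}
Under Assumption~\ref{ass:noise}, let $(U_t)$ be predictable in $\RR^r$, let $\eta>0$, and put $G_t=\sum_{s\le t}U_sU_s^\top$. With probability at least $1-\delta$, for all $t$,
\[
\Big\|\sum_{s\le t}\xi_sU_s\Big\|^2_{(\eta I+G_t)^{-1}}\le\log\det(I+G_t/\eta)+2\log(1/\delta).
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{ass:noise}, let $b_t\in\{0,1\}$ be predictable. With probability at least $1-\delta$, for all $t$, $\sum_{s\le t}b_s\xi_s^2\le2\sum_{s\le t}b_s+4\log(1/\delta)$.
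\end{lemma}

\begin{proof}
Let $g$ be an independent standard Gaussian variable. Then
\[
\EE[e^{\xi_s^2/4}\mid\cF_{s-1}]=\EE[e^{g\xi_s/\sqrt2}\mid\cF_{s-1}]\le\EE e^{g^2/4}=\sqrt2\le e^{1/2}.
\]
So $\exp\{\sum_{s\le t}b_s(\xi_s^2/4-1/2)\}$ is a supermartingale, and Ville's inequality applies.
\end{proof}

\begin{lemma}[Maximal volume]\label{lem:volume}
Let $x_1,\dots,x_n$ span a space of dimension $r\ge1$. Choose $r$ of them that span a parallelepiped of maximal $r$-dimensional volume, and let $c_s\in\RR^r$ be the coordinates of $x_s$ in this basis. Then
\[
\|c_s\|_\infty\le1,\qquad\sum_sc_sc_s^\top\succeq I,\qquad\det\sum_sc_sc_s^\top\le\binom nr.
\]
\end{lemma}

\begin{proof}
The matrix with rows $c_s$ contains the identity as a submatrix, which gives the second claim. Each of its $r\times r$ minors is, up to sign, the ratio of a volume to the maximal volume. So each minor is at most one in absolute value. Cramer's rule gives the first claim, and the Cauchy--Binet formula gives the third.
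\end{proof}

The last lemma collects two standard guarantees \citep[Sections 3.3 and 11.8]{cbl2006}.

\begin{lemma}\label{lem:online}
Let $y_t\in[-1,1]$ for $t\le T$.
\begin{enumerate}[(a)]
\item The Vovk--Azoury--Warmuth forecaster with parameter $\lambda>0$ and features $U_t$ satisfies, for all $\gamma$,
\[
\sum_t(\hat y_t-y_t)^2\le\sum_t(\ip{\gamma}{U_t}-y_t)^2+\lambda\|\gamma\|^2+\log\det\Big(I+\lambda^{-1}\sum_tU_tU_t^\top\Big).
\]
\item Given $n$ experts with predictions in $[-1,1]$, their exponentially weighted average with learning rate $1/8$ has square-loss regret at most $8\log n$.
\end{enumerate}
\end{lemma}

\end{document}
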